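# Hypergraph b-matching without projective planes: LP-relative approximation at and below k − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural LP relaxation of weighted $b$-matching with edges of size at most $k$ can be rounded with a loss of $k-1+1/k$, and a projective plane of order $k-1$ forces this loss. We show that nothing else does: for every $k\ge3$, instances containing no such plane admit an LP-relative $(k-1)$-approximation. Our main result goes below $k-1$. If $k$ is sufficiently large and there is neither a projective plane nor a twisted plane of order $k-1$, then all instances admit an LP-relative $(k-1-\frac1{5k})$-approximation. The nonexistence hypothesis is necessary, and it provably holds for a set of $k$ of density $1/2$. Along the way we show that if an intersecting hypergraph of rank $k$ has fractional matching number below $k-1$, then it is below by at least $\frac1{2k}-O(k^{-2})$. This is an asymptotic form of a conjecture of Füredi.

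## 1 Introduction

The worst known instances for the fractional matching LP of a hypergraph come from finite geometry. Parekh and Pritchard [17] showed how to round the $b$-matching LP within a factor of $k-1+1/k$ when edges have size at most $k$. This is optimal whenever a projective plane of order $k-1$ exists, and they asked for the integrality gap at other values of $k$. We improve their bound for every $k$ at which it can be improved. For large $k$ we also characterize when the gap is less than $k-1$.

**Problem definition.** A *$k$-hypergraph* $H=(V,E)$ has edges of size at most $k$; parallel edges are allowed. We write $\delta(v)$ for the set of edges containing $v$, and $z(S)=\sum_{i\in S}z_i$ for a vector $z$. Given weights $w\ge0$ and integer capacities $b$, the $b$-matching problem asks for an integral optimum of
$$\max\{w\cdot x:\ x(\delta(v))\le b_v\ \ \forall v\in V,\quad 0\le x\le1\}.$$
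An *LP-relative $\rho$-approximation* finds an integral solution of weight at least $1/\rho$ times the LP optimum. Our rounding algorithms are deterministic and polynomial in the input size and in $k$.

For $b\equiv1$ the feasible points are *fractional matchings*, and $\nu^*(H)$ is the largest value of $x(E)$ among them. A hypergraph is *intersecting* if every two edges meet. It *contains* a projective plane if some of its edges are the lines of one. A *twisted plane* of order $k-1$ is an intersecting, $k$-uniform, $k$-regular hypergraph with $k^2-k$ edges. The point $x\equiv1/k$ shows that a twisted plane has integrality gap at least $k-1$.

**Our technique.** We reduce to $b\equiv1$ by splitting vertices and edges. Fractional local ratio and Brooks' theorem then give the ratio $k-1$ quickly. Going lower takes two further steps. First, we attach a positive semidefinite form to an intersecting hypergraph and use it to exclude values of $\nu^*$ just below $k-1$. Second, we give a local search that either finds a good matching or exposes an intersecting family that is almost isolated from the other edges. We round the part of the instance near this family separately, and join it to the rest at a small cost.

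**Our results.** Let $k\ge3$.

- There is an LP-relative $(k-1)$-approximation for $b$-matching in $k$-hypergraphs that contain no projective plane of order $k-1$ (Theorem 1). For example, the bound for $k=7$ drops from $43/7$ to $6$ on all instances.
- An intersecting $k$-hypergraph with $\nu^*<k-1$ has $\nu^*\le k-1-\max\{\frac1{4k},\frac1{2k}-\frac C{k^2}\}$, for an absolute constant $C$ (Theorem 2). The coefficient $\frac12$ is best possible.
- If $k$ exceeds an absolute constant and no projective or twisted plane of order $k-1$ exists, there is an LP-relative $(k-1-\frac1{5k})$-approximation for $b$-matching in all $k$-hypergraphs (Theorem 3). This covers every large order excluded by the Bruck–Ryser theorem (Corollary 1).

We do not compute the threshold on $k$ in Theorem 3, and we do not determine the exact gap in the cases it covers.

**Related work.** For unit weights and $b\equiv1$, Füredi [8] bounded the gap by $k-1+1/k$, and by $k-1$ for hypergraphs containing no projective plane of order $k-1$. Theorem 1 extends the latter bound to weights and capacities and makes it algorithmic. With weights, the bound $k-1+1/k$ is due to Füredi, Kahn and Seymour [11]. Chan and Lau [5] gave an algorithm, Parekh and Pritchard [17] treated $b$-matching, and Cong and Zhao [6] recently treated matchoids. The weighted ratio $k-1$ was known for $k$-partite hypergraphs and, more generally, when some vertex set meets every edge exactly once [5, 11, 17]. Such instances contain no projective plane of order $k-1$. Anegg, Angelidakis and Zenklusen [1] give guarantees that depend on individual edge sizes.

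We know of no earlier bound below $k-1+1/k$ on the general weighted gap for any $k$, and none below $k-1$ even with unit weights. If one compares with the integral optimum instead of the LP, much better ratios are available: Hajiaghayi and Mittal [12] obtain $(1/4+o(1))k$. Such guarantees do not bound the gap of the natural LP, which is what Section 5 requires.

For intersecting hypergraphs, Füredi [9, 10] classified the case $\nu^*\ge k-1$, where twisted planes arise. He proved a margin of order $k^{-2}$ below $k-1$ in the remaining cases, and conjectured the margin $1/(2k-3)$ for $k\ge4$.

## 2 Rounding b-matchings in the absence of a projective plane

Throughout, $k\ge3$ and $q=k-1$. We make hypergraphs $k$-uniform by padding edges with private vertices of capacity one, which creates no projective plane.

The first lemma removes the capacities. Vertices are cut into unit slots as in Shmoys and Tardos [18]. The additional point is to keep the copies of each edge in conflict with one another.

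**Lemma 1.** *Given a feasible point $x$ of the $b$-matching LP of $H$, we can construct in polynomial time a weighted $k$-uniform hypergraph $H'$ with a fractional matching of weight $w\cdot x$, such that every matching of $H'$ yields a $b$-matching of $H$ of the same weight. If $H'$ contains a projective plane of order $q$, so does $H$.*

*Proof.* Discard edges with $x_e=0$. At each vertex $v$, lay out intervals of lengths $x_e$, $e\in\delta(v)$, consecutively from $0$. Create a clone of $v$ for each unit cell $[i,i+1)$ that is used; there are at most $b_v$ clones.

Fix an edge $e$. At each $v\in e$ its interval meets at most two cells, which we label $0$ and $1$. Let $\pi_v$ be the fraction of the interval in cell $1$. We want a random vector in $\{0,1\}^e$ with mean $\pi$, any two outcomes of which agree in some coordinate.

The cube $[0,1]^3$ is the union of five tetrahedra. One is spanned by the four corners of even weight, and each of the others by an odd corner and its three neighbors. None contains two opposite corners. Hence the first three coordinates can be given a suitable distribution with at most four outcomes. Realize it as a step function of a uniform $t\in[0,1)$, and set each remaining coordinate $v$ to $1$ exactly when $t<\pi_v$. There are at most $k+1$ outcomes.

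For each outcome create a copy of $e$ on the indicated clones, with weight $w_e$ and fractional value $x_e$ times the probability of the outcome. Each clone receives total value at most one. Any two copies of $e$ meet, so a matching uses at most one of them, and it projects to a $b$-matching.

Finally, any two points of a projective plane in $H'$ share an edge, so they are clones of different vertices. The plane therefore projects to a plane in $H$. ∎

**Notation.** From now on $b\equiv1$. For a fractional matching $x$ let $W=x(E)$. A vertex $v$ has degree $d_v$, *load* $\ell_v=x(\delta(v))$ and *slack* $s_v=1-\ell_v$. It is *tight* if $s_v=0$. Distinct vertices $u,v$ are *adjacent* if they share an edge, and $\ell_{uv}=x(\delta(u)\cap\delta(v))$. Let $N[e]$ be the set of edges meeting $e$, including $e$. Put
$$D_{ef}=\max\{|e\cap f|-1,0\},\qquad \xi_e=\sum_fD_{ef}x_f .$$
Summing the loads on $e$, and using $D_{ee}=q$, gives
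$$x(N[e])+\xi_e+s(e)=k,\qquad \xi_e\ge qx_e. \tag{1}$$
Since $2|g_eg_f|\le g_e^2+g_f^2$, every $g\in\mathbb R^E$ satisfies
$$\sum_{e,f}D_{ef}x_ex_fg_eg_f\le\sum_e\xi_ex_eg_e^2. \tag{2}$$

Call $x$ *basic* if it is an extreme point, it is positive on all $m=|E|\geq 1$ edges, and isolated vertices have been deleted. The rows of the $n_t$ tight vertices then have rank $m$. The total load is $kW$, so
$$m\le n_t\le kW,\qquad\text{and hence}\qquad \sum_ex_e^2\ge W/k. \tag{3}$$
We also use the following observation, which goes back to [8].

(R) *If $x$ is basic and every tight vertex has degree at least $k$, then $H$ is $k$-regular and $x\equiv1/k$.*

Indeed, $km=\sum_vd_v\ge kn_t\ge km$. So all vertices are tight and have degree $k$, and $1/k$ is the unique solution of the tight equations.

Call $(H,x)$ *$\rho$-stuck* if $x$ is basic and $x(N[e])>\rho$ for every $e$. The next lemma is the fractional local ratio step of Chan and Lau [5], with the LP solved again after each step.

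**Lemma 2.** *Let $\mathcal H$ be a class of $k$-uniform hypergraphs closed under deleting edges. Suppose that for every $\rho$-stuck pair with $H\in\mathcal H$ and every $w\ge0$, a matching of weight at least $w\cdot x/\rho$ can be found in polynomial time. Then matching in $\mathcal H$ has an LP-relative $\rho$-approximation.*

*Proof.* Delete edges of nonpositive weight, and return $\emptyset$ if none remain. Compute an optimal extreme point $x$ and restrict to its support. If the pair is stuck, use the hypothesis.

Otherwise choose $e$ with $x(N[e])\le\rho$ and recurse with $w'=w-w_e\mathbf 1_{N[e]}$. This deletes $e$, and returns $M'$ with $\rho w'(M')\ge w'\cdot x\ge w\cdot x-\rho w_e$. Add $e$ to $M'$ if possible. The resulting matching $M$ has an edge in $N[e]$, so $w(M)\ge w'(M')+w_e\ge w\cdot x/\rho$. ∎

**Theorem 1.** *For $k\ge3$, $b$-matching in $k$-hypergraphs containing no projective plane of order $k-1$ has an LP-relative $(k-1)$-approximation.*

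*Proof.* By Lemmas 1 and 2 it suffices to round a $q$-stuck pair. By (1), every $x_e<1/q$, so (R) applies. Now $|N[e]|>kq$, while regularity gives $|N[e]|\le kq+1$. Thus the line graph is $kq$-regular, and distinct edges share at most one vertex.

A complete component of the line graph would be a projective plane of order $q$. Since $kq\ge3$, Brooks' theorem gives a proper coloring with $kq$ colors, and it can be found in polynomial time [15]. The best color class has weight at least $w(E)/(kq)=w\cdot x/q$. ∎

## 3 A gap for intersecting hypergraphs

In this section $H$ is intersecting, and we restrict it to the support of an extreme point $x$ with $W=\nu^*(H)$. Thus $x$ is basic. Write $W=q-\eta$ and $\gamma=k\eta$. Equation (1) becomes
$$qx_e+s(e)\le\xi_e+s(e)=1+\eta. \tag{4}$$
Let $T$ be the set of tight vertices of degree $q$. Let $P_v$ consist of $v$ and all vertices not adjacent to $v$.

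**Lemma 3.** *The following quadratic form on $\mathbb R^V$ is positive semidefinite:*
$$Q(h)=k(1+\eta)\sum_p\ell_ph_p^2+(\ell\cdot h)^2-k\sum_ex_eh(e)^2 .$$

*Proof.* For $g\in\mathbb R^E$ put $G_p=\sum_{e\ni p}x_eg_e$. Since $|e\cap f|=1+D_{ef}$, inequality (2) gives
$$\sum_pG_p^2\le\Big(\sum_ex_eg_e\Big)^2+\sum_e\xi_ex_eg_e^2 .$$
Cauchy–Schwarz at each vertex gives $\sum_ps_pG_p^2/\ell_p\le\sum_es(e)x_eg_e^2$. Adding these and using (4),
$$\sum_pG_p^2/\ell_p\le\Big(\sum_ex_eg_e\Big)^2+(1+\eta)\sum_ex_eg_e^2 .$$
Suppose $\ell\cdot h=0$ and take $g_e=h(e)$, so that $\sum_ex_eg_e=0$. Then
$$\Big(\sum_ex_eg_e^2\Big)^2=\Big(\sum_ph_pG_p\Big)^2\le\Big(\sum_p\ell_ph_p^2\Big)(1+\eta)\sum_ex_eg_e^2,$$
which gives $Q(h)\ge0$. Finally, $\mathbf 1_V$ is in the kernel of $Q$ because $1+\eta+W=k$. Subtracting a multiple of it reduces any $h$ to the case $\ell\cdot h=0$. ∎

We also write $Q$ for the associated bilinear form. For $p\ne r$ and $S\subseteq V$, the definition gives
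$$Q(\mathbf 1_p)=\ell_p^2+\gamma\ell_p,\qquad Q(\mathbf 1_p,\mathbf 1_r)=\ell_p\ell_r-k\ell_{pr},\qquad Q(\mathbf 1_S)\le\ell(S)^2+\gamma\ell(S). \tag{5}$$

**Lemma 4.** *Suppose $0\le\gamma\le1/2$.*

*(i) If $d_p<q$, then $\ell_p\le d_p\eta<1/2$.*

*(ii) If $v\in T$, then $\sum_{e\ni v}s(e)\le q\eta$, and every edge at $v$ has $kx_e\ge1-\gamma$.*

*(iii) The degrees of the non-tight vertices sum to at most $|T|$.*

*Proof.* For (i), let $e\ni p$ maximize $x_e$. By (4), $1+\eta\ge qx_e+1-d_px_e\ge1+x_e$.

For (ii), sum (4) over $\delta(v)$ to get the first claim. Every edge has value at most $(1+\eta)/q$, so an edge at $v$ has value at least $1-(q-1)(1+\eta)/q\ge(1-\gamma)/k$.

For (iii), part (i) and (3) show that the tight vertices contribute at least $kn_t-|T|\ge km-|T|$ to the degree sum $km$. ∎

The next statement follows from Füredi's classification [9]. We include a proof for completeness.

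**Proposition 1.** *If $\nu^*(H)\ge q$, then a projective or twisted plane of order $q$ exists.*

*Proof.* If (R) applies, then $kq\le m=|N[e]|\le kq+1$, and $H$ is a twisted or projective plane. Otherwise some tight vertex has degree at most $q$, so (4) forces $\eta=0$ and $T\neq\emptyset$.

Let $v\in T$. By (4), each edge at $v$ has value $1/q$, has only tight vertices, and meets every other edge exactly once. Consequently every edge has exactly one vertex in $P_v$. For $p\in P_v$, (5) gives $Q(\mathbf 1_p-\ell_p\mathbf 1_v)=0$. This vector is therefore in the kernel of $Q$, and so
$$\ell_{pr}=\ell_p\ell_{vr}=\ell_p/q\qquad\text{for all }r\notin P_v .$$
In particular $P_p=P_v$. Thus the sets $P_v$, $v\in T$, form $t\ge1$ disjoint classes.

The load $\ell(P_v)=q$ is an integer, so if $P_v$ has a non-tight vertex $p$, it has another one $p'$. The direction $x|_{\delta(p)}/\ell_p-x|_{\delta(p')}/\ell_{p'}$ changes only the loads of $p$ and $p'$, contradicting extremality. Hence all vertices are tight. There are $n=kq$ of them, and each class has size $q$.

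Counting degrees gives $k(n-m)\le|T|\le tq$, so $n-m<t$. The vectors $h$ with $h(e)=0$ for all $e$ form a space of dimension $n-m$. This space contains $k\mathbf 1_P-\mathbf 1_V$ for each class $P$, and any at most $k-1$ of these vectors are independent. Therefore $t=k$ and $m\le n-q=q^2$.

Since $W=q$ and $x\le1/q$, we get $m=q^2$ and $x\equiv1/q$. Every degree is $q$, and by (4) any two edges meet exactly once. The dual of $H$ is thus an affine plane of order $q$, which extends to a projective plane. ∎

We turn to $\eta>0$. Constants in $O(\cdot)$ are absolute. The next lemma is needed only to improve the margin from $\frac1{4k}$ to nearly $\frac1{2k}$.

**Lemma 5.** *Let $k$ be large, $0<\gamma\le1/2$ and $v\in T$. There is a vector $h\in\mathbb Z^V$, equal to $1$ on $P_v$ and nonpositive elsewhere, such that*
$$h(f)\le1\ \ \forall f\in E,\qquad q-\gamma\le\ell\cdot h\le q,\qquad\sum_{p\notin P_v}\ell_ph_p^2=O(1).$$

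*Proof.* Set $h_v=1$, and $h_p=1-|\delta(v)\cap\delta(p)|$ for $p\ne v$. Write $P=P_v$ and $Y=\{p:h_p<0\}$.

If $v\in f$, then $v$ is the only vertex of $f$ in $P$, so $h(f)\le1$. If $v\notin f$, then $h(f)=k-\sum_{e\ni v}|e\cap f|\le1$. Hence $\ell\cdot h=\sum_fx_fh(f)\le W$. Also $\ell\cdot h\ge kW-q^2=q-\gamma$, and so
$$\sum_fx_f(1-h(f))\le\gamma. \tag{6}$$
By (6) and Lemma 4(ii), $\sum_{p\in Y}|h_p|\le\sum_{e\ni v}(1-h(e))\le k$. Thus $\ell(P)\le2k$.

By (5) and Cauchy–Schwarz for $Q$, every pair of vertices has $k\ell_{pr}\le5/2$. With Lemma 4(ii) this gives $|h_p|\le4$. It remains to show that $\ell(Y)=O(1)$.

Call $e$ *full* if $qx_e\ge0.99$. By (4), the vertices of a full edge have load at least $0.98$. By (3),
$$\sum_ex_e(1+\eta-qx_e)\le W(\eta+1/k)\le3/2 .$$
All terms are nonnegative, so the edges that are not full have total value at most $150$.

*Claim. Each $p\in P$ shares a full edge with at most four other vertices of $P$.*

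Let $\Gamma\ne\emptyset$ be the set of these vertices, and let $g=\mathbf 1_\Gamma/\ell(\Gamma)$. Note that $v\notin\Gamma\cup\{p\}$. From (5) we have
$$Q(g)\le1+\tfrac1{2\ell(\Gamma)},\qquad Q(\mathbf 1_v),\,Q(\mathbf 1_p)\le\tfrac32,$$
$$Q(g,\mathbf 1_v)=1,\qquad Q(g,\mathbf 1_p)\le0.01,\qquad Q(\mathbf 1_v,\mathbf 1_p)\ge0.98 .$$
Therefore $0\le Q(3g-3\cdot\mathbf 1_v+2\cdot\mathbf 1_p)\le4.5/\ell(\Gamma)-1.14$. So $\ell(\Gamma)<4$, and the claim follows.

By the claim, full edges cover only $O(k)$ pairs in $P$, and each pair has $\ell_{pr}\le5/(2k)$. So the edges with at least two vertices in $P$, full or not, have total value $O(1)$. An edge $f$ meeting $Y$ either is one of these or has $h(f)\le0$. By (6), the edges meeting $Y$ have total value $A=O(1)$. Cauchy–Schwarz and $Q(\mathbf 1_Y)\ge0$ now give
$$\ell(Y)^2\le A\sum_fx_f|f\cap Y|^2\le A\big((1+\eta)\ell(Y)+\ell(Y)^2/k\big).$$
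For large $k$ this implies $\ell(Y)=O(1)$. ∎

**Lemma 6.** *There is an absolute constant $C$ with the following property. If $0<\gamma<\max\{\frac14,\frac12-\frac Ck\}$ and $v,v'\in T$ are adjacent, then $\ell(P_v\cap P_{v'})<1-\gamma$.*

*Proof.* Let $S=P_v\cap P_{v'}$, and assume $\lambda=\ell(S)>0$. By (5) and Lemma 4(ii),
$$Q(\mathbf 1_v+\mathbf 1_{v'})\le2+4\gamma,\qquad Q(\mathbf 1_v+\mathbf 1_{v'},\mathbf 1_S)=2\lambda .$$
Cauchy–Schwarz gives $4\lambda^2\le(2+4\gamma)(\lambda^2+\gamma\lambda)$, that is,
$$(1-2\gamma)\lambda\le\gamma(1+2\gamma). \tag{7}$$
If $\gamma<1/4$, then $\lambda<3/4<1-\gamma$.

Otherwise $\gamma<\frac12-\frac Ck$. Taking $C$ large makes $k$ large, and (7) gives $\lambda\le k/2$. Let $h$ be the sum of the two vectors that Lemma 5 provides for $v$ and $v'$. Then $\sum_p\ell_ph_p^2\le2k+2\lambda+O(1)$. Since $(\ell\cdot h)^2\le W\sum_fx_fh(f)^2$ and $W\le k$, we get
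$$Q(h)\le2k\,(k+\lambda+O(1)).$$
Moreover $h=2$ on $S$ and $h(f)\le2$ for all $f$, so
$$Q(h,\mathbf 1_S)=2k(1+\eta)\lambda+(\ell\cdot h)\lambda-k\sum_fx_fh(f)|f\cap S|\ \ge\ (\ell\cdot h)\lambda\ \ge\ 2(k-2)\lambda .$$
Cauchy–Schwarz now yields
$$2\lambda\le\Big(1+\frac{\lambda+O(1)}k\Big)(\lambda+\gamma).$$
The first factor is at most $1.6$, so $\lambda\le2$. Substituting this back gives $\lambda\le\gamma+O(1/k)$, with an implied constant independent of $C$. For large $C$ this is less than $1-\gamma$. ∎

**Theorem 2.** *For $k\ge3$, every intersecting $k$-hypergraph $H$ with $\nu^*(H)<k-1$ satisfies*
$$\nu^*(H)\le k-1-\max\Big\{\frac1{4k},\ \frac1{2k}-\frac C{k^2}\Big\}.$$

*Proof.* Otherwise $\gamma$ is in the range of Lemma 6. The total load $kq-\gamma$ is not an integer, so some vertex is not tight. By Lemma 4(iii), $T\ne\emptyset$.

Let $v\in T$. The neighbors of $v$ have total slack $\sigma\le q\eta<\gamma$. Computing the total load modulo $1$, we see that the non-tight vertices of $P_v$ have total load congruent to $\sigma-\gamma$. That load is therefore at least $1-\gamma$.

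Call a non-tight vertex *light* if its load is less than $1-\gamma$, and *heavy* otherwise. A light vertex has slack greater than $\gamma$, so it lies in $P_v$ for every $v\in T$. Note also that a set of pairwise nonadjacent tight vertices has size at most $W<q$.

Suppose the light vertices have total load at least $1-\gamma$. By Lemma 6 the vertices of $T$ are pairwise nonadjacent, so $|T|\le q-1$. By Lemma 4(iii) and (i), the non-tight vertices then have total load at most $(q-1)\eta<1-\gamma$, a contradiction.

So for every $v\in T$ the set $P_v$ contains a heavy vertex. For a fixed heavy $p$, the vertices $v\in T$ with $p\in P_v$ are pairwise nonadjacent by Lemma 6. There are at most $q-1$ of them, whereas $d_p\ge q$ by Lemma 4(i). Hence $|T|<\sum_{p\text{ heavy}}d_p$, contradicting Lemma 4(iii). ∎

Füredi's example shows that the coefficient $\frac12$ is optimal. Delete the three sides of a triangle from a projective plane of order $q$. Give value $\frac1{2q-1}$ to the remaining lines through a corner, and $\frac2{2q-1}$ to all other lines. This is a fractional matching of value $k-1-\frac1{2k-3}$. A fractional cover of the same value puts $0$ on the corners, $\frac1{2q-1}$ on the other points of the sides, and $\frac2{2q-1}$ elsewhere.

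## 4 Rounding below k − 1

In this section $k$ is large and no projective or twisted plane of order $q$ exists. Put
$$\omega=q-\frac{0.49}k,\qquad\rho_0=q-\frac{0.24}k,\qquad\rho=q-\frac{0.2}k .$$
By Proposition 1 and Theorem 2, every intersecting $k$-hypergraph has $\nu^*\le\omega$.

A *decomposition* of $x$ is an expression $x=\sum_M\lambda_M\mathbf 1_M$ over matchings $M$, with $\lambda\ge0$. Its *mass* is $\sum_M\lambda_M$. The empty matching is allowed, so the mass can always be increased. A decomposition of mass $\alpha$ includes a matching of weight at least $w\cdot x/\alpha$. We use the following converse.

**Proposition 2** (Carr and Vempala [4]; see also [1, Theorem 4]). *Given rational $x\ge 0$ and $\alpha>0$, and an oracle that answers each query $w\ge0$ with a matching of weight at least $w\cdot x/\alpha$, a decomposition of $x$ of mass $\alpha$ can be computed in oracle-polynomial time.*

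The procedure is a run of the ellipsoid method, and it relies only on the answers it actually receives.

**Instances of small fractional value.** We first treat hypergraphs that are not much larger than a single intersecting family.

**Lemma 7.** *Matching in $k$-uniform hypergraphs with $\nu^*\le1.1k$ has an LP-relative $\rho_0$-approximation.*

*Proof.* By Lemma 2 it suffices to round a $\rho_0$-stuck pair. Let $\Delta=W-\rho_0$, so that $0<\Delta\le W/8$. Assign values $y_{ef}\ge0$ to the unordered pairs of disjoint edges, subject to $\sum_fy_{ef}\le x_e$ for all $e$, with maximum total.

If the total is at least $\Delta$, these pairs and single edges give a decomposition of mass at most $W-\Delta=\rho_0$. The best matching with at most two edges then suffices. We assume that the total is less than $\Delta$ and derive a contradiction.

Let $B$ be the set of edges whose constraint holds with equality. Then $x(B)<2\Delta$, and every disjoint pair has a member in $B$. So $E\setminus B$ is intersecting and $W-2\Delta<\omega$. This says that $\Delta>0.25/k$.

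Let $\zeta_e=W-x(N[e])$ be the total value of the edges disjoint from $e$. Since the pair is stuck, $\zeta_e<\Delta$. By (1), $\zeta_e\ge W-k+qx_e$. Together with (3) this gives
$$W\Big(\Delta-\frac{1.24}k\Big)\le\sum_ex_e\zeta_e\le2\sum_{e\in B}x_e\zeta_e\le4\Delta^2. \tag{8}$$
As $4\Delta^2\le W\Delta/2$, we get $\Delta\le2.48/k$, and then $\Delta\le1.24/k+O(k^{-3})$. Thus
$$0.01/k<W-q<2/k .$$

A tight vertex $v$ of degree at most $q$ would have $\sum_{e\ni v}x_e^2\ge1/q$. It would follow that $\sum_{e\ni v}x_e\zeta_e\ge W-q>0.01/k$, contradicting (8). So (R) applies, and we get $x\equiv1/k$, $m=kq+1$ and $\Delta=1.24/k$.

Since $\zeta_e<2/k$, each edge is disjoint from at most one other. Two disjoint pairs would allow $y$ a total of $2/k>\Delta$, so there is at most one such pair. Deleting one edge then leaves an intersecting family of value $q>\omega$, a contradiction. ∎

**Local search.** Now let $x>0$ be any fractional matching of a $k$-uniform hypergraph. Put $c_e=2\rho-x(N[e])$, so that $c_e\ge2\rho-k>k-3$. Call an intersecting family $K\subseteq E$ *critical* if
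$$\sum_{e\in K}x_e/c_e>1 .$$
The next lemma is an algorithmic variant of the fractional form of Reed's bound ([16, Chapter 21]; see also [7]). A quadratic potential of the same shape, with different diagonal terms, is used in [12].

**Lemma 8.** *Given $w\ge0$, we can find in polynomial time either a critical family or a matching of weight at least $w\cdot x/\rho$.*

*Proof.* Minimize, over $t\in\mathbb R^E_{\ge0}$,
$$\sum_ec_ex_et_e^2+\sum_e\sum_{f\in N[e]}x_ex_ft_et_f-2\sum_ew_ex_et_e .$$
The indicator that $e$ meets $f$ equals $|e\cap f|-D_{ef}$, and the matrix $(|e\cap f|)$ is positive semidefinite. By (1) and (2), the quadratic part is at least
$$\sum_e(c_e-\xi_e)x_et_e^2\ge(2\rho-k)\sum_ex_et_e^2 .$$
So this is a strictly convex quadratic program, which can be solved exactly in polynomial time [13]. With $\pi_e=x_et_e$, the optimality conditions read
$$c_et_e+\pi(N[e])\ge w_e,\qquad\text{with equality on }E^+=\{e:t_e>0\}.$$
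Multiplying by $x_e$ and summing gives
$$w\cdot x\le\sum_e\pi_e\big(c_e+x(N[e])\big)=2\rho\,\pi(E).$$

We maintain a matching $M\subseteq E^+$. For $e\in M$, let $K_e$ be the set of edges of $E^+$ that meet $e$ and no other member of $M$; in particular $e\in K_e$. Apply the following moves while possible:

1. Add an edge of $E^+$ that is disjoint from all members of $M$.
2. Replace some $e\in M$ by two disjoint members of $K_e$.
3. Replace some $e\in M$ by an $f\in K_e$ with $c_ft_f>c_et_e$.

Rank the edges by $c_et_e$. Each move either increases $|M|$, or preserves $|M|$ and increases the sum of ranks in $M$. So there are $O(|E|^3)$ moves.

At termination every $K_e$ is intersecting. If one is critical, return it. Otherwise
$$\pi(K_e)=\sum_{f\in K_e}\frac{x_f}{c_f}\,c_ft_f\le c_et_e\qquad\text{for all }e\in M .$$
Every edge of $E^+$ meets two members of $M$ or lies in some $K_e$. Hence
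$$2\pi(E)\le\sum_{e\in M}\big(\pi(N[e])+\pi(K_e)\big)\le w(M).\qquad∎$$

**Removing a critical family.** We show that almost every vertex of a critical family is nearly saturated by it or barely used by it.

**Lemma 9.** *Let $K$ be critical, and let $W,\ell,s,\xi$ refer to the restriction of $x$ to $K$. Then $W>k-3$, every $e\in K$ has $s(e)<3$, and $\sum_p\ell_ps_p=O(1)$.*

*Proof.* Criticality gives $W>\min_ec_e>k-3$, and we know $W\le\omega$. So $\eta=q-W\in(0,2)$. Applying (1) within $K$ gives $\xi_e+s(e)=1+\eta<3$. Let $\bar s$ and $\bar\xi$ be the averages of $s(e)$ and $\xi_e$ over $K$ with weights $x_e/W$.

Edges outside $K$ place load at most $s_p$ on a vertex $p$. So in the whole hypergraph, $x(N[e])\le W+s(e)$ for $e\in K$. This means $c_e\ge W-\theta_e$, where $\theta_e=s(e)-2\eta+0.4/k=O(1)$. Hence
$$1<\sum_{e\in K}\frac{x_e}{W-\theta_e}=1+\frac{\bar s-2\eta}W+O(k^{-2}),$$
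and so $\bar s\ge2\eta-O(1/k)$.

For a bound in the other direction, sum over ordered pairs of distinct vertices:
$$\sum_{p\ne r}\ell_{pr}^2=\sum_{e,f\in K}x_ex_f|e\cap f|D_{ef}\le kW\bar\xi,$$
$$\sum_{p\ne r}\ell_{pr}\ell_p\ell_r\ge\sum_{e\in K}x_e\ell(e)(\ell(e)-1)\ge W^2(W-1).$$
The last step uses $\ell(e)\ge W$. Since $\sum_p\ell_p^2\le kW$, Cauchy–Schwarz gives
$$\bar\xi\ge W(W-1)^2/k^3=1-O(1/k).$$
Thus $\bar s=1+\eta-\bar\xi\le\eta+O(1/k)$. The two bounds force $\eta=O(1/k)$ and $\bar s=O(1/k)$. Finally, $\sum_p\ell_ps_p=W\bar s=O(1)$. ∎

**Lemma 10.** *Given a critical family $K$, we can construct in polynomial time a $k$-uniform hypergraph $H'$ whose edges correspond to a proper subset $E_2$ of $E$, such that $x|_{E_2}$ is a fractional matching of $H'$. Any decomposition of $x|_{E_2}$ in $H'$ of mass $\rho$ can be extended in polynomial time to a decomposition of $x$ in $H$ of mass $\rho$.*

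*Proof.* Keep the notation of Lemma 9 and let $U=\{p:\ell_p\ge1/2\}$. By that lemma there is an absolute positive integer $a$ with $s(U)\le a$ and $\ell(V\setminus U)\le a$. Set
$$\beta=2a+1,\qquad R=\beta^2+a+7,\qquad E_1=\{f:|f\setminus U|\le R\},\qquad E_2=E\setminus E_1 .$$
Since $s(e)<3$ on $K$, we have $K\subseteq E_1$. Also $|U|=\ell(U)+s(U)\le kq+a$. Every edge of $E_1$ has at least $k-R$ vertices in $U$, so
$$\nu^*(E_1)\le\frac{|U|}{k-R}\le1.1k,\qquad x(E_1\setminus K)\le\frac a{k-R}\le\frac{2a}k. \tag{9}$$

*The outer matchings.* Partition $U$ into at most $\beta$ groups, each of total slack at most one. To do so, start from singletons and merge groups while possible; at the end at most one group has slack at most $1/2$.

Form $H'$ from $E_2$ by identifying each group to a single vertex. Add one common new vertex to all edges that had more than $\beta$ vertices in $U$. Those edges have shrunk, so all sizes are still at most $k$, and we pad them to $k$. Under $x|_{E_2}$, each group has load at most one and the new vertex has load at most $a/\beta<1$.

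A matching $M$ of $H'$ is also a matching of $H$. At most $\beta$ of its edges meet $U$, and at most one has more than $\beta$ vertices in $U$. So $M$ covers at most $k-R+\beta^2$ vertices of $U$. The edges of $K$ that meet $M$ therefore have total value at most $k-R+\beta^2+a=k-7$. Since $W>k-3$,
$$x(\{e\in K:e\text{ is disjoint from all edges of }M\})>4. \tag{10}$$
Call the matchings in the given decomposition of $x|_{E_2}$ *outer*.

*The inner matchings.* By (9), Lemma 7 and Proposition 2, we can decompose $x|_{E_1}$ with mass $\rho_0$. Discard the empty matching, and cut each other matching $I$ into $\lceil|I|/L\rceil$ pieces of size at most $L=50a$.

As $I$ has at most one edge of $K$, this creates at most $|I\setminus K|/L$ additional pieces. By (9), the mass grows by at most $2a/(kL)=0.04/k$, so it is at most $\rho$. Call the resulting matchings *inner*.

An inner matching is *plain* if it consists of a single edge of $K$. Each of the others contains an edge outside $K$, so by (9) they have total mass less than one.

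*Joining the two.* Call an inner and an outer matching *compatible* if they cover disjoint vertex sets of $H$. We want to assign all the inner mass to compatible outer mass. By the weighted form of Hall's theorem, it suffices to check the following: for every set $\mathcal S$ of inner matchings, of mass $\mu>0$, the outer matchings compatible with some member of $\mathcal S$ have mass at least $\mu$.

- Suppose $\mathcal S$ has no plain member, so $\mu<1$. Any one member covers at most $LR$ vertices outside $U$. It is therefore incompatible with outer mass at most $s(U)+LR\le\rho-1$.
- Suppose $\mathcal S$ has a plain member $\{e\}$ and $\mu\le\rho-3$. This member is incompatible with outer mass at most $s(e)<3$.
- Suppose $\mu>\rho-3$. The inner matchings outside $\mathcal S$ have mass less than $3$. By (10), every outer matching is compatible with plain matchings of mass greater than $3$, and so with a member of $\mathcal S$.

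The condition holds in each case. We solve the resulting transportation problem, take unions of the paired matchings, and keep the unassigned outer mass. This gives a decomposition of $x$ of mass $\rho$. ∎

**Approximation guarantee.** The pieces combine as follows.

> **Algorithm 1** DECOMPOSE$(H,x)$
>
> 1. Delete the edges with $x_e=0$. If none remain, return the empty matching with mass $\rho$.
> 2. Run the procedure of Proposition 2 with $\alpha=\rho$, answering its queries by Lemma 8. If it finishes, return its decomposition.
> 3. If a query produces a critical family instead, abandon the run and construct $H'$ and $E_2$ as in Lemma 10.
> 4. Extend DECOMPOSE$(H',x|_{E_2})$ by Lemma 10 and return the result.

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and no projective or twisted plane of order $k-1$ exists, then $b$-matching in $k$-hypergraphs has an LP-relative $(k-1-\frac1{5k})$-approximation.*

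*Proof.* Solve the LP, apply Lemma 1, and run Algorithm 1. Each call makes at most one recursive call, on fewer edges and with the same fractional values. By induction it returns a decomposition of mass $\rho$. We output the $b$-matching given by its best member.

For the running time, use basic solutions of the transportation problems. The support of such a solution is no larger than the number of inner and outer matchings together, and its entries are integer combinations of their masses. Each level of the recursion therefore adds only polynomially many matchings, and polynomially many bits to a common denominator. ∎

**Corollary 1.** *Let $k\ge k_0$. The integrality gap of $b$-matching in $k$-hypergraphs is*

- *exactly $k-1+\frac1k$ if a projective plane of order $k-1$ exists;*
- *exactly $k-1$ if a twisted plane of that order exists but no projective plane does;*
- *at most $k-1-\frac1{5k}$ otherwise.*

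*The last case holds whenever $k-1\equiv1,2\pmod4$ and $k-1$ is not a sum of two squares. These $k$ have natural density $1/2$.*

*Proof.* The upper bounds are [17], Theorem 1 and Theorem 3. The planes themselves give the lower bounds.

Let $q\equiv1,2\pmod4$ not be a sum of two squares. The Bruck–Ryser theorem [3] says that there is no projective plane of order $q$. We exclude twisted planes by the standard determinant argument for divisible designs [2].

In a twisted plane, each edge has $kq$ incidences with the other $kq-1$ edges. So it meets one of them twice and the rest once. The square incidence matrix $A$ thus satisfies $A^{\mathsf T}A=qI+J+\Pi$, where $J$ is the all-ones matrix and $\Pi$ is the matrix of an involution without fixed points. With $j=kq/2$, the eigenvalues are $k^2$, $k$ and $q-1$, with multiplicities $1$, $j-1$ and $j$. Hence
$$(\det A)^2=k^{j+1}(q-1)^j .$$
Here $j$ is odd, so $q-1$ is a square. Then $q$ is a sum of two squares, a contradiction.

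The density statement holds because the sums of two squares have density zero. ∎

## 5 Application: Allocations

Consider a combinatorial auction in which each bidder may receive at most $t$ items, for a fixed $t$, and the valuations are listed explicitly. Parekh and Pritchard [17] obtained a truthful-in-expectation mechanism whose expected welfare is within a factor $t$ of the optimum. They used the theorem of Lavi and Swamy [14]: an LP-relative $\alpha$-approximation for the allocation LP yields a polynomial-time $\alpha$-approximate truthful-in-expectation mechanism.

The allocation LP is the matching LP of the $(t+1)$-hypergraph whose edges consist of a bidder and a bundle. Theorem 3 therefore gives the following.

**Corollary 2.** *Let $t\ge k_0-1$, and suppose that no projective or twisted plane of order $t$ exists. Then these auctions have a polynomial-time truthful-in-expectation mechanism with approximation ratio $t-\frac1{5(t+1)}$.*
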